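# Nearly independent subspaces of a cumulant tensor are the cuts of one graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standardized random vector need not have independent components, but it may still split into nearly independent subspaces. We measure such a splitting by the energy of its fourth-order cross-cumulants. For every cumulant tensor in dimension $N$, real or complex, we construct a single weighted graph with at most $2N^4$ vertices. Orthogonal splittings of the space and partitions of this graph correspond to each other, with costs that agree up to universal factors. No mixing model is assumed, and the number and dimensions of the subspaces are arbitrary. Up to an arbitrarily small additive error, the graph is computed in polynomial time from the eigenmatrices.

Two applications follow. The first is a randomized polynomial-time algorithm that comes within a factor $O(\log 2d)$, plus a small additive error, of the best splitting into subspaces of dimension at most $d$; the dimensions it returns may exceed $d$ by a fixed fraction. The second is a closed formula in the eigenpairs that gives, within universal factors, the least cross-cumulant energy attainable by Independent Component Analysis (ICA).

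## 1. INTRODUCTION

Throughout, $H$ is $\mathbb R^N$ or $\mathbb C^N$, and $\mathcal H$ is the real space of hermitian matrices on $H$, with scalar product $\langle X,Y\rangle=\operatorname{tr}XY$. The Frobenius norm is written $\|\cdot\|$, the norm of a vector $|\cdot|$, and the positive semidefinite order $\preceq$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ universal. In complexity statements we count arithmetic operations, and treat eigenvalue decompositions and linear programs as exact operations of polynomial cost.

### 1.1. Cumulants and eigenmatrices

Let $y$ be a standardized random vector in $H$ with finite fourth moments, and let $Q_{hikl}=\operatorname{cum}(y_h,\bar y_i,y_k,\bar y_l)$. Then

$$Q_{hikl}=Q_{kihl}=Q_{hlki}=\overline{Q_{ihlk}},\tag{1}$$

and in the real case $Q$ is fully symmetric. Nothing else will be used. A *tensor* is any nonzero array with these symmetries, so estimated cumulants are covered as well.

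Following Comon and Cardoso [1], we decompose $Q$ into real eigenvalues and orthonormal eigenmatrices $M_n\in\mathcal H$:

$$Q_{hikl}=\sum_n\lambda_n(M_n)_{hi}(M_n)_{kl}.$$

Put

$$A_n=\lambda_nM_n,\qquad R=\sum_nA_n^2,\qquad S=R^{1/2},\qquad \Omega=\operatorname{tr}R=\sum|Q_{hikl}|^2 .$$

### 1.2. Problem statement

A *splitting* is a family $\Pi=(\Pi_j)$ of orthogonal projectors, possibly zero, whose sum is $I$. Write $Q$ in an orthonormal basis adapted to these blocks. The *cross energy* $\chi(\Pi)$ is the sum of $|Q_{hikl}|^2$ over the entries whose four indices do not lie in one block. It vanishes when the vectors $\Pi_jy$ are independent.

Let $\chi_d$ be the minimum of $\chi(\Pi)$ over splittings with blocks of dimension at most $d$. Then $\Omega-\chi_1$ is the global maximum of the contrast $\sum_k|Q_{kkkk}|^2$, by which [1] defines the ICA of an arbitrary vector. Larger blocks give the multidimensional analysis of Cardoso [2].

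Two ideas are put forward in [1]: independent components can be read off the eigenmatrices, and the tensor is so redundant that pairs of outputs suffice. Both are justified there for an exact linear mixture. We ask what remains of them for an arbitrary tensor.

### 1.3. Results and earlier work

A *frame* is a finite family of nonzero vectors with $\sum_\alpha f_\alpha f_\alpha^*=I$. Its *graph* has one vertex for each output $z_\alpha=f_\alpha^*y$, and weights

$$w_{\alpha\beta}=\sum_n|f_\alpha^*A_nf_\beta|^2=\sum_{k,l}|\operatorname{cum}(z_\alpha,\bar z_\beta,y_k,\bar y_l)|^2 .\tag{2}$$

The *cut* of a partition is the sum of $w_{\alpha\beta}$ over ordered pairs lying in different parts. We prove the following for every tensor.

- **Theorem (13).** One frame of at most $2N^4$ vectors serves all splittings at once. Every splitting is close to a partition whose cut is at most $49\chi$. Every partition is close to a splitting whose cross energy is at most 55 times the cut.
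- **Theorem (16).** For $0<\tau\le1$ and small $\varepsilon>0$, a polynomial-time algorithm finds blocks of dimension at most $(1+\tau)d$, with expected cross energy $O(\tau^{-5}\log 2d)\,\chi_d+\varepsilon\Omega$.
- **Theorem (17).** We have $\Delta/24\le\chi_1\lesssim\Delta$, where

$$\Delta=\sum_n\lambda_n^2-\sum_{m,n}\lambda_m^2\lambda_n^2\operatorname{tr}\big[(M_mS^{-1/2}M_nS^{-1/2})^2\big].\tag{3}$$

Cardoso [2] suggested finding independent subspaces by computing scalar components and then grouping them. This has been justified for exact models with special source distributions [3]. Theorem (13) establishes a form of that principle for all tensors, with a frame in place of a basis.

Maehara and Murota [4] compute block structure from the matrices that nearly commute with a given family, without comparison to the optimal splitting. For scalar components, Jacobi-type methods are known to reach stationary points [5]. The recovery theorems of [6, 7, 8] assume a perturbation that is small, in an operator norm, compared with the weights of the components. Exact diagonalizability is characterized by quadratic equations in [9], and Kitaev [10] proves a dimension-free stability theorem for approximate algebras in operator norm. We know of no earlier approximation guarantee for blocks of dimension $d>1$ that holds for all tensors, nor of a two-sided formula such as (3).

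The main step is Theorem (8). It regards the symmetries (1) as a device for duplicating information, and applies the second-moment argument of Kesten and Stigum [11] to repeated duplication. That widely duplicated information becomes classical is a known theme of quantum theory; the bounds in [12] depend on the dimension. Other borrowed ideas are credited where they occur.

## 2. FROM THE EIGENMATRICES TO A FRAME

The proofs are written for invertible $R$. Otherwise, negative powers of $S$ are pseudo-inverses, and frames are built on the range of $R$ and completed by an orthonormal basis of its kernel. The added vertices carry no edges and contribute to none of the estimates.

### 2.1. A normalized operator

For $X,Y,Z\in\mathcal H$, put

$$\hat X=S^{1/2}XS^{1/2},\qquad \varphi(X,Y)=\sum_n\operatorname{tr}(XA_nYA_n),$$

$$\Phi Z=\sum_nS^{-1/2}A_nS^{-1/2}\,Z\,S^{-1/2}A_nS^{-1/2}.$$

The operator $\Phi$ is self-adjoint on $\mathcal H$, and $\langle\hat X,\Phi\hat Y\rangle=\varphi(X,Y)$.

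**Lemma (4)**

Let $\psi$ be a symmetric bilinear form on $\mathcal H$, nonnegative on pairs of positive semidefinite matrices, with $\psi(X,I)=\operatorname{tr}RX$. Then $|\psi(X,X)|\le\|\hat X\|^2\le\operatorname{tr}RX^2$.

*Proof.* Define $L$ by $\psi(X,Y)=\operatorname{tr}(SXS\,L(Y))$. It is self-adjoint for the scalar product $\langle\hat X,\hat Y\rangle$, it preserves positivity, and $L(I)=I$. It therefore maps the set $\{-I\preceq Y\preceq I\}$ into itself, so its eigenvalues lie in $[-1,1]$. This gives the first inequality. The second is the Cauchy–Schwarz inequality. ∎

Taking $\psi=\varphi$ gives $-I\preceq\Phi\preceq I$. Define two nonnegative quadratic forms:

$$\mathcal E(Z)=\langle Z,(I-\Phi)Z\rangle,\qquad D(X)=\tfrac12\sum_n\|XA_n-A_nX\|^2=\operatorname{tr}RX^2-\varphi(X,X).$$

They satisfy $\mathcal E(Z)\le2\|Z\|^2$ and $D(X)\le2\|SX\|^2$.

For a splitting, let $c(\Pi)=\sum_jD(\Pi_j)$. This is the energy of the entries whose first two indices lie in different blocks. By (1), the modulus $|Q_{hikl}|$ is invariant under cyclic shifts of the indices. An entry counted in $\chi$ changes block at least twice along the cycle $h,i,k,l$. Hence

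$$c(\Pi)\le\chi(\Pi)\le2c(\Pi).\tag{5}$$

### 2.2. The operator of a frame

The degree of vertex $\alpha$ in the graph (2) is $p_\alpha=\sum_\beta w_{\alpha\beta}=|Sf_\alpha|^2$. The *volume* of a set of vertices is the sum of their degrees, and the total volume is $\Omega$.

Give real functions $\xi$ on the vertices the norm $\|\xi\|^2=\sum p_\alpha\xi_\alpha^2$. Define

$$J\xi=\hat X\quad\text{with}\quad X=\sum_\alpha\xi_\alpha f_\alpha f_\alpha^*,\qquad T=JJ^*.$$

Explicitly,

$$\langle Z,TZ\rangle=\sum_\alpha(f_\alpha^*\hat Zf_\alpha)^2/p_\alpha .\tag{6}$$

Let $(\sigma_h,v_h)$ be the eigenpairs of $S$. Let $\Lambda$ be the operator on $\mathcal H$ that multiplies entry $(h,i)$, in this basis, by $2\sigma_h\sigma_i/(\sigma_h^2+\sigma_i^2)$. Since $\sum\xi_\alpha^2f_\alpha f_\alpha^*\succeq X^2$, we have

$$\|\xi\|^2\ge\operatorname{tr}RX^2=\langle J\xi,\Lambda^{-1}J\xi\rangle.$$

Every frame therefore satisfies the Braunstein–Caves inequality [13]:

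$$0\preceq T\preceq\Lambda\preceq I.\tag{7}$$

**Theorem (8)**

For every tensor and every $0\le\varepsilon\le1/2$, there is a frame of at most $2N^4$ vectors such that

$$I-T\preceq4(I-\Phi)+\varepsilon I .$$

For $\varepsilon>0$, it can be computed deterministically in time polynomial in $N$ and $\log(1/\varepsilon)$.

*Proof.*

**Duplication.** Given a frame $(f_\alpha)$, define vectors $u_{\alpha k\beta}$ by

$$(u_{\alpha k\beta})_h=\sum_{i,l}Q_{hikl}(f_\alpha)_i(f_\beta)_l .$$

By (1), they are symmetric in $\alpha$ and $\beta$. Since the $M_n$ are orthonormal,

$$\sum_{k,\beta}u_{\alpha k\beta}u_{\alpha k\beta}^*=\sum_nA_nf_\alpha f_\alpha^*A_n .$$

Summing over $\alpha$ gives $R$. So the nonzero vectors $S^{-1}u_{\alpha k\beta}$ form a new frame, with degrees $|u_{\alpha k\beta}|^2$. We mark its operators with a prime.

To a function $\xi$ on the old vertices, associate $\xi'_{\alpha k\beta}=(\xi_\alpha+\xi_\beta)/2$. The identity above and the symmetry in $\alpha,\beta$ give

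$$J'\xi'=\Phi J\xi,\qquad \|\xi'\|^2=\tfrac12\|\xi\|^2+\tfrac12\psi(X,X),$$

where

$$\psi(X,Y)=\sum Q_{hikl}\,X_{ii'}Y_{ll'}\,\overline{Q_{hi'kl'}} .$$

This form satisfies the hypotheses of Lemma (4), so $\psi(X,X)\le\|J\xi\|^2$. Now $\langle Z,T'Z\rangle$ is the maximum of $2\langle Z,J'\zeta\rangle-\|\zeta\|^2$ over all functions $\zeta$. Restricting to $\zeta=\xi'$, we obtain

$$\langle Z,T'Z\rangle\ge\max_\xi\Big(2\langle J^*\Phi Z,\xi\rangle-\tfrac12\langle\xi,(I+J^*J)\xi\rangle\Big).$$

Evaluating the maximum yields

$$T'\succeq2\,\Phi\,T(I+T)^{-1}\,\Phi .\tag{9}$$

**Pruning.** The pair $(I,T)$ is a sum of one term per frame vector. Each term is homogeneous of degree two in that vector, and lies in a real space of dimension at most $N^2+N^4$. By Carathéodory's theorem, we may rescale the vectors so that at most $N^2+N^4$ are nonzero, without changing either sum. Repeated Gaussian elimination does this in polynomial time. We prune after each duplication.

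**Initial frame.** Let $\omega$ range over the $q$-th roots of unity, with $q=2$ in the real case and $q=4$ in the complex case. Take the vectors $v_h/\sqrt N$, and $(v_h+\omega v_i)/\sqrt{qN}$ for $h<i$. They form a frame. In (6), the vector with index $h$ contributes $Z_{hh}^2/N$. The vectors with indices $h<i$ together contribute at least

$$\frac{2\sigma_h\sigma_i\,|Z_{hi}|^2}{N(\sigma_h^2+\sigma_i^2)} .$$

Hence $T_0\succeq\Lambda/2N$.

**Convergence.** Let $T_L$ be the operator after $L$ steps. The function $t/(1+t)$ is operator monotone. By (9), an inequality $T_0\succeq g_0(\Phi)$ with $g_0\ge0$ thus propagates to $T_L\succeq g_L(\Phi)$, where

$$g_{L+1}(\theta)=\frac{2\theta^2g_L(\theta)}{1+g_L(\theta)} .$$

Put $g(\theta)=\max(2\theta^2-1,0)$. Where $g$ and $g_0$ are positive, the recursion has the solution

$$\frac g{g_L}-1=\Big(\frac g{g_0}-1\Big)(2\theta^2)^{-L}.$$

First take for $g_0$ a small positive constant. The pruned frames, padded with zeros, lie in a compact set on which $T$ is continuous. A limit frame satisfies $T\succeq g(\Phi)$. Since $1-g(\theta)\le4(1-\theta)$ on $[-1,1]$, this proves the case $\varepsilon=0$.

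By (7), it also proves $\Lambda\succeq g(\Phi)$. We may therefore take $g_0=g/2N$. For $\theta\ge3/4$, this gives $g_L\ge g-2N(8/9)^L$. For $\theta<3/4$, we have $1-g_L\le1\le4(1-\theta)$. So $L=O(\log(N/\varepsilon))$ steps suffice. ∎

Call a frame *$(K,\varepsilon)$-adapted*, with $K\ge1$, if $I-T\preceq K(I-\Phi)+\varepsilon I$.

### 2.3. Localization in the spectrum of $S$

The applications require each frame vector to involve only comparable eigenvalues of $S$. Fix $0<\eta\le1$. For $m\in\mathbb Z$, let

$$\gamma_m(\sigma)=\cos\Big(\frac\pi2\big(\eta^{-1}\log\sigma-m\big)\Big)\quad\text{if }|\eta^{-1}\log\sigma-m|\le1,$$

and $\gamma_m(\sigma)=0$ otherwise. Since $\sum_m\gamma_m^2=1$, the nonzero vectors $\gamma_m(S)f_\alpha$ form a frame. We call it the *localized frame*. It has at most $2N$ times as many vectors as the original one.

**Lemma (10)**

Localization turns a $(4,\varepsilon)$-adapted frame into a $(72\eta^{-2},\,18\eta^{-2}\varepsilon)$-adapted frame.

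*Proof.* Let $G$ multiply entry $(h,i)$ by $\sum_m\gamma_m(\sigma_h)\gamma_m(\sigma_i)\in[0,1]$. Extend a function $\xi$ to the new vertices by ignoring $m$. Its norm is unchanged, and $J\xi$ becomes $GJ\xi$. So the new operator satisfies $T'\succeq GTG$.

Put $x=\log(\sigma_h/\sigma_i)$. The unit vector $(\gamma_m)_m$ moves at speed $\pi/(2\eta)$ in the variable $\log\sigma$. The multiplier of $I-G$ is therefore at most $\min(1,\pi^2x^2/8\eta^2)$. The multiplier of $I-\Lambda$ is $1-1/\cosh x\ge\min(1,x^2)/3$. With (7), this gives $I-G\preceq4\eta^{-2}(I-T)$. Finally,

$$I-GTG=(I-G^2)+G(I-T)G\preceq2(I-G)+2(I-T)+2(I-G)^2\preceq18\eta^{-2}(I-T).\qquad∎$$

## 3. SPLITTINGS AND CUTS

For a partition $(V_j)$ of the vertices, put $F_j=\sum_{\alpha\in V_j}f_\alpha f_\alpha^*$. Then $\sum_jF_j=I$, and

$$\mathrm{cut}=\Omega-\sum_j\varphi(F_j,F_j)=\sum_jD(F_j)+\sum_j\operatorname{tr}R(F_j-F_j^2).$$

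Both sums on the right are nonnegative.

### 3.1. From subspaces to vertices

**Lemma (11)**

Let the frame be $(K,\varepsilon)$-adapted, and let $\Pi$ be a splitting. Put $c=c(\Pi)$, $\mu=Kc+\varepsilon\Omega$, and $\xi_j(\alpha)=|\Pi_jSf_\alpha|^2/p_\alpha$. Assign each vertex to a part $V_j$ for which $\xi_j(\alpha)$ is largest. Then:

- (a) $\sum_\alpha p_\alpha\big(1-\max_j\xi_j(\alpha)\big)\le\sum_\alpha p_\alpha\big(1-\sum_j\xi_j(\alpha)^2\big)\le\mu$;
- (b) $\sum_j\|S(F_j-\Pi_j)\|^2\le2(\sqrt\mu+\sqrt c)^2$;
- (c) $\mathrm{cut}\le(2\sqrt\mu+3\sqrt c)^2$.

*Proof.* Let $Z_j=\hat\Pi_j$. We have $\sum_j\langle Z_j,\Phi Z_j\rangle=\Omega-c$, and so $\Omega-c\le\sum_j\|Z_j\|^2\le\Omega$ by Lemma (4). In particular, $\sum_j\mathcal E(Z_j)\le c$. By (6) and adaptedness,

$$\sum_{\alpha,j}p_\alpha\xi_j(\alpha)^2=\sum_j\langle Z_j,TZ_j\rangle\ge\Omega-c-(K-1)\sum_j\mathcal E(Z_j)-\varepsilon\Omega\ge\Omega-\mu .$$

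Since $\sum_j\xi_j(\alpha)=1$, this proves (a).

Let $W$ be the isometry with rows $f_\alpha^*$, and let $P_j$ be the diagonal projector onto the vertices of $V_j$. Thus $F_j=W^*P_jW$. Expanding the squares gives

$$\sum_j\|P_jWS-WS\Pi_j\|^2=2\Omega-2\sum_\alpha p_\alpha\max_j\xi_j(\alpha)\le2\mu,$$

$$\sum_j\|S\Pi_j-\Pi_jS\|^2=2\Omega-2\sum_j\|Z_j\|^2\le2c .$$

Therefore $\sum_j\|(P_jW-W\Pi_j)S\|^2\le2(\sqrt\mu+\sqrt c)^2$. Decomposing along the range of $W$ and its orthogonal complement, we write the left side as $a+a'$, where

$$a=\sum_j\|S(F_j-\Pi_j)\|^2,\qquad a'=\sum_j\operatorname{tr}R(F_j-F_j^2).$$

This proves (b). As $\sqrt D$ is a seminorm,

$$\mathrm{cut}\le(\sqrt c+\sqrt{2a})^2+a'\le\big(\sqrt c+\sqrt{2(a+a')}\big)^2,$$

which gives (c). ∎

### 3.2. From vertices to subspaces

The construction in the next lemma is de la Salle's [14]. We give the proof because we need the real case and one further estimate.

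**Lemma (12)**

For any frame and any partition, one can compute in polynomial time a splitting such that

$$\sum_j\|S(F_j-\Pi_j)\|^2\le9\,\mathrm{cut},\qquad \chi(\Pi)\le55\,\mathrm{cut}.$$

For $0<\eta<1$, it can be refined so that $\chi\lesssim\mathrm{cut}/\eta$ and every block has dimension at most $\max\big(1,\max_j\operatorname{tr}F_j/(1-\eta)\big)$.

*Proof.* List the orthonormal eigenpairs $(t_\nu,e_\nu)$ of all the $F_j$. Put $x_\nu=\sqrt{t_\nu}\,e_\nu$ and $m_\nu=|Sx_\nu|^2$. Then

$$0\le t_\nu\le1,\qquad\sum t_\nu=N,\qquad\sum m_\nu=\Omega,\qquad\sum m_\nu(1-t_\nu)\le\mathrm{cut}.$$

Retain $N$ indices with the largest $m_\nu$. Their total is at least $\sum t_\nu m_\nu$, so the discarded $m_\nu$ sum to at most $\mathrm{cut}$.

Let $B$ be the square matrix of the retained $x_\nu$. It is a contraction, because $\sum_\nu x_\nu x_\nu^*=I$. Let $U$ be a unitary factor of its polar decomposition. Since $(1-t)^2\le1-t^2$ on $[0,1]$,

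$$(U-B)(U-B)^*\preceq I-BB^*,\qquad(U-B)^*(U-B)\preceq I-B^*B .$$

The first inequality gives $\|S(U-B)\|^2\le\mathrm{cut}$.

Let $P_j$ select the columns that come from $F_j$, and put $\Pi_j=UP_jU^*$. Then

$$\Pi_j-F_j=(U-B)P_jU^*+BP_j(U-B)^*-(F_j-BP_jB^*).$$

Multiply on the left by $S$, and sum the squared norms of each term over $j$.

- The first term gives $\|S(U-B)\|^2$.
- The second gives at most $\sum m_\nu(1-t_\nu)$, because $P_jB^*BP_j$ is diagonal with entries $t_\nu$.
- The third gives at most the sum of the discarded $m_\nu$.

Each is at most $\mathrm{cut}$, and the first bound follows. Then $c(\Pi)\le(1+3\sqrt2)^2\,\mathrm{cut}$, since $\sum_jD(F_j)\le\mathrm{cut}$. The second bound follows from (5).

Making some basis vectors $u$ into one-dimensional blocks increases $c(\Pi)$ by at most $2\sum|Su|^2$. Do this for the columns $u_\nu$ of $U$ with $t_\nu<1-\eta$. For these columns,

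$$\sum|Su_\nu|^2\le2\sum m_\nu+2\|S(U-B)\|^2\le2\,\mathrm{cut}/\eta+2\,\mathrm{cut}.$$

At most $\operatorname{tr}F_j/(1-\eta)$ columns remain in block $j$. ∎

### 3.3. The equivalence

**Theorem (13)**

Let $Q$ be any tensor and $0\le\varepsilon\le1/2$. The graph of the frame of Theorem (8) has at most $2N^4$ vertices, and has the following properties.

(i) For every splitting $\Pi$, there is a partition with

$$\mathrm{cut}\le49\big(\chi(\Pi)+\varepsilon\Omega\big),\qquad\sum_j\|S(F_j-\Pi_j)\|^2\le18\big(\chi(\Pi)+\varepsilon\Omega\big).$$

(ii) For every partition, there is a splitting $\Pi$, computable in polynomial time, with

$$\chi(\Pi)\le55\,\mathrm{cut},\qquad\sum_j\|S(F_j-\Pi_j)\|^2\le9\,\mathrm{cut}.$$

*Proof.* Combine (5), Lemma (11) with $K=4$, and Lemma (12). ∎

Applying (i) and then (ii) returns projectors $\Pi_j'$ with $\sum_j\|S(\Pi'_j-\Pi_j)\|^2\lesssim\chi(\Pi)+\varepsilon\Omega$. So grouping the outputs $z_\alpha$ recovers the subspaces themselves, as well as their cost.

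The reduction also runs in the opposite direction: every graph partitioning instance is contained in the tensor problem.

**Proposition (14)**

Consider a loopless weighted graph on $N$ vertices, scaled so that the matrix $C=(\sqrt{w_{hi}})$ has spectral norm at most $1/2$. Define a tensor by $Q_{hhhh}=1$ and $Q_{hhii}=Q_{hiih}=Q_{hihi}=C_{hi}$ for $h\ne i$, all other entries being zero.

Each partition gives a coordinate splitting with $\chi=3\,\mathrm{cut}$. For $0<\eta<1/2$, each splitting with blocks of dimension at most $d$ gives a partition with parts of at most $d/(1-\eta)$ vertices and $\mathrm{cut}\lesssim\chi/\eta$.

*Proof.* The first assertion is a count of entries. For the second, note that $R\preceq\frac74I$, and that $2D(X)$ is the sum of the squared norms of the commutators of $X$ with the slices $Q_{\cdot\cdot kl}$. The slice with $l=k$ is diagonal and carries column $k$ of $I+C$. These slices alone give $D(X)\ge\frac14\sum_{h\ne i}|X_{hi}|^2$.

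With $\xi_j(h)=(\Pi_j)_{hh}$, it follows that $\sum_h(1-\max_j\xi_j(h))\le4c(\Pi)$. Assign each $h$ to a maximizing $j$. The resulting coordinate projectors satisfy $\sum_j\|P_j-\Pi_j\|^2\le8c(\Pi)$, so $\mathrm{cut}\le\sum_jD(P_j)\lesssim c(\Pi)$.

Now isolate the vertices with $\max_j\xi_j(h)<1-\eta$. There are at most $4c(\Pi)/\eta$ of them, each of degree at most $1/4$. Part $j$ keeps at most $\operatorname{tr}\Pi_j/(1-\eta)$ vertices. ∎

## 4. APPLICATIONS

### 4.1. Subspaces of dimension at most $d$

Give vertex $\alpha$ the *size* $s_\alpha=|f_\alpha|^2\le1$, so that a part $V_j$ has size $\operatorname{tr}F_j$. The Cauchy–Schwarz inequality in (2) gives $w_{\alpha\beta}\le p_\alpha s_\beta$.

We use a spreading-metric relaxation [15], with the rounding of [16] as analyzed in [17]. For unit vertex sizes, a factor logarithmic in the size of the parts appears in [18]. Our vertices may be very small, and the inequality just stated makes up for this.

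**Algorithm (15)**

Given $d\ge1$ and $0<\tau\le1$, put $\eta=\tau/20$ and $b=e^{4\eta}d/(1-\eta)$.

- Compute the frame of Theorem (8) with accuracy $\varepsilon'>0$, and localize it with parameter $\eta$.
- Minimize $\sum w_{\alpha\beta}\,\ell(\alpha,\beta)$ over semimetrics $\ell\le1$ on the vertices, subject to $\sum_\beta s_\beta(1-\ell(\alpha,\beta))\le b$ for every $\alpha$.
- Draw $t$ uniformly in $[\eta/2,\eta]$, and order the vertices by independent exponential variables of rates $s_\alpha$. Attach each vertex to the first vertex, in this order, within distance $t$ of it.
- Apply Lemma (12), with its refinement, to the resulting partition.

**Theorem (16)**

For every tensor, every $d\ge1$, $0<\tau\le1$ and $0<\varepsilon\le1/2$, Algorithm (15) with a suitable $\varepsilon'$ runs in time polynomial in $N$ and $\log(1/\tau\varepsilon)$. It returns a splitting with blocks of dimension at most $(1+\tau)d$, and

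$$\mathbb E\,\chi\le C\,\tau^{-5}\log(2d)\,\chi_d+\varepsilon\Omega ,$$

where $C$ is universal. For $\tau=1/(2d)$, the blocks have dimension at most $d$ and the factor depends on $d$ only.

*Proof.* We may assume $d\le N$.

**The linear program has a small value.** Apply Lemma (11) to an optimal splitting. By Lemma (10), $\mu\lesssim\eta^{-2}(\chi_d+\varepsilon'\Omega)$. Isolate every vertex with $\max_j\xi_j<1-\eta$, and every vertex of degree zero. By part (a), their volume is at most $\mu/\eta$, so the new cut is $O(\mu/\eta)$.

A vertex $f=\gamma_m(S)f_\alpha$ that remains in part $j$ satisfies

$$|f|^2\le e^{2\eta}e^{-2\eta m}|Sf|^2\le\frac{e^{2\eta}}{1-\eta}\,e^{-2\eta m}|\Pi_jSf|^2 .$$

Moreover, $\sum_me^{-2\eta m}S^2\gamma_m(S)^2\preceq e^{2\eta}I$. Summing over $\alpha$ and $m$ shows that part $j$ has size at most $b$. The semimetric equal to 0 within parts and 1 between parts is therefore feasible. The optimal value $\mathrm{LP}$ is $O(\mu/\eta)$.

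**Rounding.** Fix $\alpha$, and let $s(t)$ be the size of the closed ball of radius $t$ around it. The constraint gives $s(t)\le b/(1-t)$ for $t<1$. In particular, every part has size at most $b/(1-\eta)$.

Suppose first that $s(\eta/4)<1/2$. The edges from $\alpha$ into this ball then weigh at most $p_\alpha/2$. So the total weight of the edges at $\alpha$ satisfies

$$p_\alpha\le\frac8\eta\sum_\beta w_{\alpha\beta}\,\ell(\alpha,\beta).$$

Suppose now that $s(\eta/4)\ge1/2$, and write $\ell=\ell(\alpha,\beta)$. If $\ell>\eta/4$, the probability that $\alpha$ and $\beta$ are separated is at most $1\le4\ell/\eta$. If $\ell\le\eta/4$, they stay together whenever the first vertex of the ball of radius $t+\ell$ lies in the ball of radius $t-\ell$. Given $t$, the probability of separation is thus at most

$$1-\frac{s(t-\ell)}{s(t+\ell)}\le\log s(t+\ell)-\log s(t-\ell).$$

Averaging over $t$ gives at most

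$$\frac{4\ell}\eta\log\frac{s(5\eta/4)}{s(\eta/4)}\lesssim\frac\ell\eta\log2d .$$

Altogether, $\mathbb E\,\mathrm{cut}\lesssim\eta^{-1}\log(2d)\,\mathrm{LP}$.

**Conclusion.** Lemma (12) gives $\chi\lesssim\mathrm{cut}/\eta$, with dimensions at most $e^{4\eta}(1-\eta)^{-3}d\le(1+\tau)d$. Hence

$$\mathbb E\,\chi\lesssim\eta^{-5}\log(2d)\,(\chi_d+\varepsilon'\Omega).$$

It remains to take $\varepsilon'$ equal to a small constant times $\varepsilon\tau^5/\log2d$. The graph has at most $4N^5$ vertices, so every step takes polynomial time. ∎

### 4.2. A closed formula for the optimum of ICA

**Theorem (17)**

For every tensor, the quantity $\Delta$ of (3) satisfies

$$\Delta/24\le\chi_1\le C\Delta ,$$

where $C$ is universal.

*Proof.* Observe first that $\Delta=\sum_n\mathcal E(A_n)$.

We shall use one inequality twice. Let $a$ be a unit vector, and put $E=aa^*$, $r=a^*Ra$ and $s=a^*Sa$. Hölder's inequality gives $s^3\le r\,(a^*S^{1/2}a)^2$. Also $s^2\le r$. So for $0\le\kappa\le s$,

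$$\|\hat E-\kappa E\|^2=s^2+\kappa^2-2\kappa(a^*S^{1/2}a)^2\le r+\kappa^2-2\kappa^4/r\le3(r-\kappa^2).\tag{18}$$

**Lower bound.** Take an optimal basis, with projectors $E_k$ and diagonal entries $\kappa_k=Q_{kkkk}$. Let $r_k,s_k$ be as above. By Lemma (4), $\kappa_k^2\le\varphi(E_k,E_k)\le s_k^2$. Moreover,

$$\sum_k(r_k-\kappa_k^2)=\chi_1,\qquad\sum_k\mathcal E(\hat E_k)\le\chi_1 .$$

By (18), $\sum_k\kappa_k^2\,\mathcal E(E_k)\le(1+\sqrt6)^2\chi_1$.

Now view $Q=\sum_nA_n\otimes M_n$ as an element of $\mathcal H\otimes\mathcal H$. It lies at distance $\sqrt{\chi_1}$ from $\sum_k\kappa_kE_k\otimes E_k$. Applying $(I-\Phi)^{1/2}$ to the first factor gives

$$\Delta\le(1+\sqrt6+\sqrt2)^2\chi_1\le24\chi_1 .$$

**Upper bound.** Take the frame of Theorem (8) with $\varepsilon=0$, localized with $\eta=1$. It is $(K,0)$-adapted with $K=72$. Put

$$a_\alpha=Sf_\alpha/|Sf_\alpha|,\qquad E_\alpha=a_\alpha a_\alpha^*,\qquad r_\alpha=a_\alpha^*Ra_\alpha,\qquad\delta_\alpha=\mathcal E(E_\alpha).$$

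By (6), $\sum_n\langle A_n,TA_n\rangle=\sum_\alpha p_\alpha\langle E_\alpha,\Phi E_\alpha\rangle$. Adaptedness then gives

$$\sum_\alpha p_\alpha\delta_\alpha\le K\Delta .\tag{19}$$

*Step 1: $D(E_\alpha)\lesssim\delta_\alpha r_\alpha$.* Drop the index $\alpha$. By (7) and adaptedness,

$$\sum_{h,i}|v_h^*a|^2|v_i^*a|^2\frac{(\sigma_h-\sigma_i)^2}{\sigma_h^2+\sigma_i^2}=\langle E,(I-\Lambda)E\rangle\le K\delta .$$

By localization, only eigenvalues with $\sigma_h^2\le e^4r$ occur in this sum. Hence $r-s^2\lesssim\delta r$. Then (18), with $\kappa=s$, gives $\mathcal E(\hat E)\lesssim\delta r$. The claim follows, since $D(E)=r-s^2+\mathcal E(\hat E)$.

*Step 2: vertices with small $\delta$ fall into separated classes.* We use the distance $\angle(\alpha,\beta)=\arccos|a_\alpha^*a_\beta|$. Apply Lemma (11)(a) to the splitting $(E_\alpha,I-E_\alpha)$. With $\xi(\beta)=\cos^2\angle(\alpha,\beta)$, it yields

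$$\sum_\beta p_\beta\,\xi(\beta)(1-\xi(\beta))\le K\,D(E_\alpha)\lesssim\delta_\alpha r_\alpha .\tag{20}$$

We also have $\sum_\beta p_\beta\xi(\beta)=r_\alpha$.

Define the *core* of $\alpha$ by $\angle\le\pi/16$, and its *shell* by $\pi/16<\angle\le7\pi/16$. By (20), the shell has volume $O(\delta_\alpha r_\alpha)$, and the core has volume at least $(1-O(\delta_\alpha))r_\alpha$. Call $\alpha$ *good* if $\delta_\alpha\le\delta_0$, where $\delta_0$ is a universal constant small enough that every good vertex has a core of volume at least $r_\alpha/2$ and a shell of volume at most $r_\alpha/4$.

If two good vertices were at a distance in $(\pi/8,3\pi/8]$, the core of each would lie in the shell of the other. This would give both $r_\alpha\le r_\beta/2$ and $r_\beta\le r_\alpha/2$, which is impossible. So $\angle\le\pi/8$ is an equivalence relation on the good vertices, and distinct classes are more than $3\pi/8$ apart.

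*Step 3: the classes give a partition with a small cut.* In each class $j\ge1$, choose a vertex with the least $\delta$, and denote its data by $E_j,r_j,\delta_j$. Let $V_j$ be the closed ball of radius $\pi/8$ around it, and let $V_0$ contain all remaining vertices.

The sets $V_j$ are disjoint. The set $V_0$ contains no good vertex, so its volume is $O(\Delta)$ by (19). For $j\ge1$, the set $V_j$ has volume at least $r_j/2$, and all its vertices have $\delta\ge\delta_j$. So (19) and Step 1 give

$$\sum_{j\ge1}D(E_j)\lesssim\sum_{j\ge1}\delta_jr_j\lesssim\Delta .$$

By Lemma (11)(c), the ball of radius $\pi/4$ around the $j$-th chosen vertex is separated from its complement by a cut $O(D(E_j))$. By (20), this ball differs from $V_j$ by a set of volume $O(D(E_j))$. Summing over $j\ge1$ shows that the partition $(V_j)$ has $\mathrm{cut}\lesssim\Delta$.

*Step 4: the blocks are essentially lines.* Lemma (12) provides a splitting with $\chi(\Pi)\lesssim\Delta$ and $\sum_j\|S(\Pi_j-F_j)\|^2\lesssim\Delta$. Since $F_j^2\preceq F_j$, inequality (20) gives, for $j\ge1$,

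$$\|(I-E_j)SF_j\|^2\le\sum_{\beta\in V_j}p_\beta(1-a_\beta^*E_ja_\beta)\lesssim D(E_j).$$

Likewise, $\|SF_0\|^2$ is at most the volume of $V_0$. Therefore

$$\|S\Pi_0\|^2+\sum_{j\ge1}\|S\Pi_j-E_jSF_j\|^2\lesssim\Delta .$$

Each matrix $E_jSF_j$ has rank at most one. In each block $j\ge1$, choose an orthonormal basis that starts with a dominant right singular vector of $S\Pi_j$. In block 0, choose any orthonormal basis. By the Eckart–Young theorem, the basis vectors $u$ other than the dominant ones satisfy $\sum|Su|^2\lesssim\Delta$.

Making each of these vectors a block of its own increases $c(\Pi)$ by $O(\Delta)$. All blocks are then lines, and (5) gives $\chi_1\lesssim\Delta$. ∎

## 5. CONCLUDING REMARKS

Both ideas of [1] survive when the mixing model is dropped. The eigenpairs give the least cross-cumulant energy of any orthonormal basis, up to universal factors, through formula (3) and without any search over the unitary group. A table indexed by pairs of outputs describes all nearly independent subspaces, provided the outputs are taken along a suitable frame. None of the constants depends on the dimension or on the sizes and signs of the kurtoses.

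Independence is measured here by fourth-order cumulants only. The constants have not been optimized, and the polynomial running time has a high degree, so the algorithm is not yet a practical competitor to Jacobi sweeps. We leave open whether the frame of Theorem (13) can be replaced by an orthonormal basis.
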